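# Second-order regularity of hyperbolicity cones and no-gap conditions for set-valued vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every hyperbolicity cone is second-order regular. For a boundary point and a boundary tangent direction we construct an explicit hyperbolicity cone in one more variable. One of its slices is the composed contingent cone, and a parallel slice is the second-order tangent set. The construction and the accompanying uniform estimate hold for tangent sets of every order. We also show that second-order regularity passes from a finite convex symmetric function to its composition with the eigenvalues of any hyperbolic polynomial. As an application, we obtain second-order multiplier conditions with no gap for finite-dimensional set-valued vector equilibrium problems whose epigraph is locally a $C^2$ preimage of a hyperbolicity cone satisfying Robinson's condition. The maps need not be convex. For single-valued $C^2$ data ordered by hyperbolicity cones, no constraint qualification is needed.

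**MSC:** 90C46; 49J53; 90C29; 90C25

**Keywords:** set-valued vector equilibrium problems; composed contingent cones; hyperbolic polynomials; second-order regularity; second-order optimality conditions

## 1 Introduction

Second-order conditions for vector optimization and vector equilibrium problems are usually written with the higher-order tangent sets of Aubin and Frankowska [1], which need not be cones. Li *et al.* [2] used instead the composed contingent cone $T(T(S,\xi),d)$. Wang *et al.* [3] built an epiderivative on this cone and derived multiplier rules for cone-convex set-valued vector equilibrium problems. Gfrerer [4] used repeated compositions to sharpen first-order conditions for nonconvex programs. The composed cone is determined by $T(S,\xi)$, so it does not distinguish the epigraph of $x^2$ from that of $-x^2$ at the origin. A second-order characterization of optimality has to include curvature.

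Kawasaki [5] and Cominetti [6] identified the curvature term in necessary conditions. Penot [7] combined parabolic and asymptotic tangents in one projective cone. Ioffe [8] gave a general second-order formula for convex composite functions, which retains a lower limit over nearby directions. Bonnans *et al.* [9] introduced *second-order regularity*. Under this property, the necessary condition written with the second-order tangent set becomes sufficient when its inequality is made strict. They proved the property for the positive semidefinite cone and showed that it survives regular smooth preimages. It underlies much of the perturbation theory in [10], and it can fail for convex semialgebraic sets. Related theories, which also cover nonconvex sets, were developed by Mohammadi *et al.* [11] and Gfrerer *et al.* [12].

Hyperbolicity cones [13] are the constraint cones of hyperbolic programming [14], which contains linear, second-order cone and semidefinite programming. Bauschke *et al.* [15] developed their convex analysis, and Lourenço *et al.* [16] proved that they are amenable. In dimension three they are spectrahedral, by the work of Helton and Vinnikov [17] and Lewis *et al.* [18]. The generalized Lax conjecture asserted this in all dimensions, and would have reduced their second-order theory to [9]. However, the recent preprint [19] constructs a hyperbolicity cone that is not spectrahedral. To our knowledge, second-order regularity has not been established for general hyperbolicity cones.

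We establish it here. The main result is a uniform one-sided expansion of the smallest eigenvalue of a hyperbolic polynomial along polynomial arcs (Theorem 3.1). It produces a second-order object that is a convex cone, as sought in [3], and that also records curvature. Second-order regularity involves four vectors: the hyperbolicity direction, the point, the tangent direction and an unbounded correction. So the three-dimensional representation theorem does not apply directly. We use no matrix representation, and instead compare two families of eigenvalues in the complex plane.

Section 2 fixes the notation. Section 3 proves the expansion and the regularity theorems. Section 4 applies them to finite-dimensional equilibrium problems with a regular hyperbolic representation.

## 2 Preliminaries and notations

All spaces are finite-dimensional and Euclidean. The dual of a cone $C$ is $C^*=\{\phi:\phi\ge0\text{ on }C\}$.

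**Definition 2.1** (see [1]) Let $k\ge1$ and $\gamma(t)=x+tu_1+\dots+t^{k-1}u_{k-1}$. The $k$th-order contingent set of a set $S$ is
$$T^k(S,x,u_1,\dots,u_{k-1})=\{w:\exists\,t_j\downarrow0,\ w_j\to w,\ \gamma(t_j)+t_j^kw_j\in S\}.$$
The $k$th-order adjacent set consists of those $w$ for which $\operatorname{dist}(\gamma(t)+t^kw,S)=o(t^k)$ as $t\downarrow0$. We write $T=T^1$, and call $T(T(S,x),u)$ the composed contingent cone.

**Definition 2.2** (cf. [9, 10])

(i) A set $S$ is *second-order regular* at $x\in S$ if, for every $u\in T(S,x)$, the second-order contingent and adjacent sets coincide and
$$t_j\downarrow0,\quad t_jw_j\to0,\quad x+t_ju+t_j^2w_j\in S\quad\Longrightarrow\quad\operatorname{dist}\big(w_j,T^2(S,x,u)\big)\to0.$$

(ii) A locally Lipschitz function $f$ is *second-order regular* at $x$ if the finite limits $f'(x;u)$ and
$$f''(x;u,w)=\lim_{t\downarrow0}\frac{f(x+tu+t^2w)-f(x)-tf'(x;u)}{t^2}$$
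exist for all $u,w$, and if, whenever $t_j\downarrow0$ and $t_jw_j\to0$,
$$f(x+t_ju+t_j^2w_j)\ge f(x)+t_jf'(x;u)+t_j^2f''(x;u,w_j)-o(t_j^2).$$

The sequence $w_j$ may be unbounded, and this is the difficult case.

**Definition 2.3** (see [13]) A real homogeneous polynomial $p$ of degree $n\ge1$ on a space $V$ is *hyperbolic* with respect to $e\in V$ if $p(e)\ne0$ and $\tau\mapsto p(x-\tau e)$ has only real roots for each $x\in V$. These roots $\lambda_1(x)\le\dots\le\lambda_n(x)$ are the *eigenvalues* of $x$. The *hyperbolicity cone* is $\Lambda(p)=\{x:\lambda_1(x)\ge0\}$.

We write $\lambda_i^p$ when the polynomial has to be specified. Note that $\lambda_i(x+se)=\lambda_i(x)+s$.

**Proposition 2.1** (see [13, 20]) *The function $\lambda_1$ is concave, and $\operatorname{int}\Lambda(p)=\{\lambda_1>0\}$. For every $x\in V$:*

(i) *$p(x\pm\mathrm iy)\ne0$ for all $y\in\operatorname{int}\Lambda(p)$;*

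(ii) *$\lambda_i(x+y)\ge\lambda_i(x)$ for all $y\in\Lambda(p)$ and all $i$.*

By (ii), we may scale the norm of $V$ so that
$$|\lambda_i(x)-\lambda_i(y)|\le\|x-y\|.\tag{1}$$

**Proposition 2.2** (see [21]) *Let a monic polynomial have coefficients that are real analytic in one real parameter, and suppose that its roots are always real. Then its roots can locally be listed as real analytic functions of the parameter.*

Let $C\subset Y$ and $D\subset Z$ be closed convex cones with nonempty interior, and fix $\kappa\in\operatorname{int}(C\times D)$. Let $F:X\times X\to2^Y$ and $G:X\to2^Z$, with empty values allowed. A point $x$ is *feasible* if $G(x)\cap(-D)\ne\emptyset$. Fix a feasible $x_0$ with $0\in F(x_0,x_0)$, and put
$$S=\{(x,y,z):y\in F(x_0,x)+C,\ z\in G(x)+D\},\qquad\xi_0=(x_0,0,0)\in S.\tag{2}$$

**Definition 2.4**

(i) The point $x_0$ is a *local weakly efficient solution* of the equilibrium problem if $F(x_0,x)\cap(-\operatorname{int}C)=\emptyset$ for all feasible $x$ near $x_0$.

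(ii) It is *strict of order two* if there is $\beta>0$ such that $(x,\beta\|x-x_0\|^2\kappa)\notin S$ for all $x\ne x_0$ near $x_0$.

Property (ii) is joint quadratic growth of the objective and the constraint violation, as for the essential local minimizers of [22]. It does not depend on $\kappa$. It implies (i) whenever $F(x_0,x_0)\cap(-\operatorname{int}C)=\emptyset$.

## 3 Second-order regularity of hyperbolicity cones

Let $p$ be hyperbolic with respect to $e$. Fix $k\ge2$ and an arc $\gamma(t)=x+tu_1+\dots+t^{k-1}u_{k-1}$ such that
$$\lambda_1(\gamma(t))=O(t^k)\quad\text{as }t\downarrow0.\tag{3}$$
If (3) fails, Proposition 2.2 and (1) show that the $k$th-order contingent and adjacent sets of $\Lambda(p)$ are both empty or both equal to $V$.

**Definition 3.1** Let $Q(t,v)$ be the polynomial obtained by dividing $p(\gamma(t)+t^{k-1}v)$ by the highest possible power of $t$. The *composed localization* of $p$ along $\gamma$ is the nonzero homogeneous part $q(t,v)$ of lowest degree in $Q$.

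This is a two-step version of the localization of Atiyah *et al.* [23].

**Example 3.1** Let $p=\det$ on symmetric matrices, $e=I$, $k=2$ and $u_1=u$. Let the columns of $U$ be an orthonormal basis of the kernel of the compression of $u$ to $\ker x$. Taking two Schur complements gives, up to a constant factor,
$$q(t,v)=\det\big(U^{\mathsf T}(v-t\,ux^\dagger u)U\big).$$
Thus $q$ contains the usual curvature term of semidefinite programming [10].

We need two lemmas from complex analysis. The first is a one-sided relative of Bronshtein's theorem on the Lipschitz continuity of real roots [24].

**Lemma 3.1** *Let $W(z,\tau)$ be a monic polynomial in $\tau$ whose coefficients are holomorphic near the disc $|z|\le R$. Suppose that for $z\in[-R,R]$ its roots $\nu_1(z)\le\dots\le\nu_r(z)$ are real. Suppose also that all its roots satisfy $\operatorname{Im}\tau\le\delta$ when $|z|=R$ and $\operatorname{Im}z\ge0$. Then*
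$$\nu_i(s)-\nu_i(0)\le\frac{2\delta}{R}\,s,\qquad0\le s\le R/2.$$

*Proof* Outside a finite subset of the disc, the number of distinct roots is constant and the roots are locally holomorphic. Let $m(z)$ be the largest imaginary part of a root. This function is continuous, and is locally a maximum of harmonic functions outside the finite set. Hence it is subharmonic.

On the upper half-disc, the harmonic function
$$\omega(z)=\frac2\pi\arg\frac{R+z}{R-z}$$
is nonnegative, with boundary values $0$ on the diameter and $1$ on the arc. Since $m=0$ on $[-R,R]$, the maximum principle gives $m\le\delta\omega$.

Let $s\in[0,R/2]$ be a nonexceptional point. Then $\nu_i$ extends holomorphically near $s$, and $\operatorname{Im}\nu_i(s+\mathrm iy)=y\nu_i'(s)+O(y^2)$. Therefore
$$\nu_i'(s)\le\delta\,\partial_y\omega(s)=\frac{4\delta R}{\pi(R^2-s^2)}\le\frac{2\delta}R.$$
Since $\nu_i$ is continuous, the assertion follows. □

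The second lemma is a Bernstein-type inequality for algebraic functions; see [25] for such inequalities. We include a proof. Put
$$\Omega=\{z:1/2<|z|<2,\ -\pi/2<\arg z<3\pi/2\}.$$

**Lemma 3.2** *For each $N$ there is a constant $c_N$ with the following property. If $f$ is holomorphic on $\Omega$ and $A(z,f(z))\equiv0$ for a nonzero polynomial $A$ of degree at most $N$, then*
$$\max_{|z|=1,\ \operatorname{Im}z\ge0}|f(z)|\le c_N\sup_{1/2<s<2}|f(s)|.$$

*Proof* Otherwise, after rescaling, there are such functions $f_j$ that are bounded by $1$ on $(1/2,2)$ and whose maxima on the semicircle tend to infinity. Normalize their polynomials $A_j$ and pass to a subsequence with $A_j\to A\ne0$.

The leading coefficient of $A(z,w)$ as a polynomial in $w$ has finitely many zeros. Choose a Jordan curve $\Gamma\subset\Omega$ that avoids these zeros and surrounds the semicircle. Its interior lies in the simply connected set $\Omega$, and $\Gamma$ meets $(1/2,2)$.

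There is $M>1$ such that $A(z,w)\ne0$ for $z\in\Gamma$ and $|w|=M$. The same holds for $A_j$ when $j$ is large, so $|f_j|\ne M$ on $\Gamma$. Since $\Gamma$ is connected and meets $(1/2,2)$, we get $|f_j|<M$ on $\Gamma$. The maximum principle gives a contradiction. □

**Theorem 3.1** *Let $p$ be hyperbolic with respect to $e$, and let (3) hold. Then $q$ is hyperbolic on $\mathbb R\times V$ with respect to $(0,e)$, and*
$$\lim_{t\downarrow0}t^{-k}\lambda_1(\gamma(t)+t^kw)=\lambda_1^q(1,w),\qquad w\in V.\tag{4}$$
*Moreover, there are $c,\varepsilon>0$ such that*
$$\lambda_1(\gamma(t)+t^kw)\le t^k\lambda_1^q(1,w)+c\,t^{k+1}(1+\|w\|)\tag{5}$$
*whenever $t>0$ and $t(1+\|w\|)\le\varepsilon$.*

*Proof* *Step 1: the small roots.* By Proposition 2.2, $\lambda_i(\gamma(t))$ agrees for small $t\ge0$ with an analytic function. Let $o_i\in\{0,1,\dots,\infty\}$ be its order at $0$, and put
$$M=\sum_i\min\{o_i,k-1\},\qquad r=\#\{i:o_i\ge k\}\ge1.$$
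Since $p=p(e)\prod_i\lambda_i$, inequality (1) gives $p(\gamma(t)+t^{k-1}v)=O(t^M)$ for each $v$. So this polynomial is divisible by $t^M$. For $v=-\tau e$, the product formula shows that the quotient at $t=0$ is a nonzero polynomial in $\tau$ with a zero of order exactly $r$ at $0$. Hence the quotient is $Q$.

By the Weierstrass preparation theorem, there are $\delta,R_0>0$ such that
$$Q(t,v-\tau e)=E(t,v,\tau)\,W(t,v;\tau)\tag{6}$$
near the complex set $\{\|(t,v)\|\le R_0,\ |\tau|\le\delta\}$. Here $E$ is holomorphic and has no zeros, and $W$ is monic of degree $r$ in $\tau$, with holomorphic coefficients and all roots in $|\tau|<\delta$.

For real $(t,v)$ with $t\neq0$, the roots of $W$ are eigenvalues of $\gamma(t)+t^{k-1}v$ divided by $t^{k-1}$. So they are real, and by continuity this also holds for $t=0$. Denote them by $\nu_1(t,v)\le\dots\le\nu_r(t,v)$. They vanish at $(0,0)$. By (1) and (3), for small $t>0$ and small $v$,
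$$\lambda_1(\gamma(t)+t^{k-1}v)=t^{k-1}\nu_1(t,v).\tag{7}$$

*Step 2: hyperbolicity of $q$.* Let $\xi,\eta\in\mathbb R\times V$, with $\|\xi\|\le R_0/2$ and $\|\eta\|=1$. Apply Lemma 3.1 to $W(\xi+z\eta;\tau)$ with $R=R_0/2$. It shows that each $\nu_i$ is Lipschitz with constant $L=4\delta/R_0$ on the real ball of radius $R_0/2$.

By (6), $Q(t,v)=O(\|(t,v)\|^r)$. Since $Q(0,-\tau e)$ has order exactly $r$, the polynomial $q$ has degree $r$ and $q(0,e)\ne0$. Again by (6),
$$q(t,v-\tau e)=E(0,0,0)\lim_{s\downarrow0}\prod_{i=1}^r\Big(\tau-\frac{\nu_i(st,sv)}s\Big).$$
Thus $q$ is hyperbolic with respect to $(0,e)$, and
$$\lambda_i^q(t,v)=\lim_{s\downarrow0}\nu_i(st,sv)/s.\tag{8}$$
Together with (7), this proves (4).

By (7) with $v=tw$, estimate (5) will follow from
$$\nu_1(t,v)\le\lambda_1^q(t,v)+c\,|t|\,\|(t,v)\|\quad\text{for small real }(t,v).\tag{9}$$
The factor $|t|$ is essential here. An error of order $\|(t,v)\|^2$ would not suffice.

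*Step 3: two families of roots.* Fix a unit vector $(a,b)\in\mathbb R\times V$. All constants below are independent of it. Put $a_0=0$, $a_1=a$, and
$$W_j(z,\tau)=z^{-r}W(za_j,zb;z\tau),\qquad j=0,1.$$
By Step 2, the $l$th elementary symmetric function of the numbers $\nu_i(za_j,zb)$ is $O(|z|^l)$ for real $z$. Hence the monic polynomial $W_j$ has coefficients that are holomorphic near $|z|\le R_0$, including at $z=0$. Its roots are real for real $z$.

For $0<s\le R_0/2$, the ordered roots of $W_j(s,\cdot)$ are $\sigma_{j,i}(s)=\nu_i(sa_j,sb)/s$. Consequently
$$|\sigma_{1,i}(s)-\sigma_{0,i}(s)|\le L|a|.\tag{10}$$

We claim that, for $|z|\le R_0$,
$$\operatorname{Im}z>0,\quad W_0(z,\tau)=0\quad\Longrightarrow\quad\operatorname{Im}\tau\le0.\tag{11}$$
For $t>0$, put $y_t=\gamma(t)-\lambda_1(\gamma(t))e\in\Lambda(p)$. If $\operatorname{Im}z>0$ and $\operatorname{Im}\tau>0$, then the imaginary part of $y_t/z+t^{k-1}(b-\tau e)$ is
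$$-\frac{\operatorname{Im}z}{|z|^2}\,y_t-t^{k-1}(\operatorname{Im}\tau)\,e\in-\operatorname{int}\Lambda(p).$$
Proposition 2.1(i) and homogeneity give
$$t^{-M}p\big(y_t+t^{k-1}z(b-\tau e)\big)\ne0.$$
As $t\downarrow0$, these polynomials in $\tau$ converge by (3) to $Q(0,z(b-\tau e))$, which is not identically zero by (6). Hurwitz's theorem proves (11).

*Step 4: comparison on a semicircle.* For $z\ne0$, the roots of $W_j(z,\cdot)$ are roots of
$$A_j(z,\tau)=Q(za_j,z(b-\tau e)).$$
This is a nonzero polynomial of degree at most $2\deg Q$. Exclude the zeros of its leading coefficient in $\tau$ and of the discriminant of its square-free part. At every other $z$, its distinct roots are constant in number and locally holomorphic. For $j=0,1$ together, at most $N_1$ points are excluded, where $N_1$ depends only on $\deg Q$.

The annuli $\{R/2<|z|<2R\}$ with $R=4^{-l}R_0$, $1\le l\le N_1+1$, are disjoint. Choose one that contains no excluded point. Its radius satisfies
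$$R_*:=4^{-N_1-1}R_0\le R\le R_0/4.$$
The set $R\Omega$ is simply connected. So the functions $\sigma_{j,i}$ extend holomorphically from $(R/2,2R)$ to $R\Omega$, where they list the roots of $W_j$ with multiplicity.

The difference $w=\sigma_{1,i}(z)-\sigma_{0,i}(z)$ is a zero of the resultant
$$\operatorname{Res}_\tau\big(A_0(z,\tau),A_1(z,\tau+w)\big).$$
This is a nonzero polynomial in $(z,w)$, of degree at most some $N$ that depends only on $\deg Q$. Apply Lemma 3.2 after the substitution $z\mapsto Rz$. By (10),
$$|\sigma_{1,i}(z)-\sigma_{0,i}(z)|\le c_NL|a|\qquad(|z|=R,\ \operatorname{Im}z\ge0).$$
By (11), every root of $W_1$ on this semicircle has imaginary part at most $c_NL|a|$.

*Step 5: conclusion.* Apply Lemma 3.1 to $W_1$. By (8), its smallest root at $z=0$ is $\lambda_1^q(a,b)$. Hence
$$\frac{\nu_1(sa,sb)}s\le\lambda_1^q(a,b)+\frac{2c_NL}{R_*}\,|a|\,s,\qquad0<s\le R_*/2.$$
Multiplying by $s$ and putting $(t,v)=s(a,b)$ gives (9). □

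**Corollary 3.1** *Let (3) hold. Then the $k$th-order contingent and adjacent sets of $\Lambda(p)$ coincide, and*
$$T^k(\Lambda(p),x,u_1,\dots,u_{k-1})=\{w:(1,w)\in\Lambda(q)\},$$
$$T\big(T^{k-1}(\Lambda(p),x,u_1,\dots,u_{k-2}),u_{k-1}\big)=\{v:(0,v)\in\Lambda(q)\}.$$
*If $\gamma(t)+t^kw\in\Lambda(p)$, $t>0$ and $t(1+\|w\|)\le\varepsilon$, then*
$$w+c\,t(1+\|w\|)\,e\in T^k(\Lambda(p),x,u_1,\dots,u_{k-1}).\tag{12}$$

*Proof* The assertions about the $k$th-order sets follow from (1), (4) and the identity $\lambda_1(y+se)=\lambda_1(y)+s$. Inclusion (12) follows from (5).

In the same way, (7) shows that for small $v$, the vector $u_{k-1}+v$ belongs to the contingent set of order $k-1$ exactly when $\nu_1(0,v)\ge0$. The function $\nu_1(0,\cdot)$ is Lipschitz, vanishes at $0$, and increases at unit rate along $e$. By (8), its directional derivative at $0$ is $\lambda_1^q(0,\cdot)$. This gives the second formula. □

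For $k=2$, the convex cone $\Lambda(q)$ therefore has the composed contingent cone as its slice $t=0$ and the second-order tangent set as its slice $t=1$.

**Theorem 3.2** *For every hyperbolic polynomial $p$, the cone $\Lambda(p)$ is second-order regular at each of its points, and $-\lambda_1$ is second-order regular at each point of $V$.*

*Proof* Let $x\in\Lambda(p)$ and $u\in T(\Lambda(p),x)$, and take $\gamma(t)=x+tu$. If (3) fails with $k=2$, then $\lambda_1(x)>0$ or $\lambda_1'(x;u)>0$, and both second-order sets equal $V$. Otherwise Corollary 3.1 gives the assertion for the cone.

For arbitrary $x,u\in V$, Proposition 2.2 shows that the arc
$$\gamma(t)=x-\lambda_1(x)e+t\big(u-\lambda_1'(x;u)e\big)$$
satisfies (3) with $k=2$. Then (4) and (5) give the assertion for $-\lambda_1$. □

For symmetric matrices, related transfer results for spectral functions are given in [26]. The next theorem holds for all hyperbolic polynomials. Write $\lambda=(\lambda_1,\dots,\lambda_n)$.

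**Theorem 3.3** *Let $f:\mathbb R^n\to\mathbb R$ be convex, invariant under permutations, and second-order regular at $\lambda(x)$. Then $f\circ\lambda$ is convex and second-order regular at $x$.*

*Proof* Convexity is proved in [15]. As observed there, $\prod_{|I|=l}\sum_{i\in I}\lambda_i$ is a hyperbolic polynomial whose smallest eigenvalue is $(\lambda_1+\dots+\lambda_l)/l$. By Theorem 3.2, each function $-(\lambda_1+\dots+\lambda_l)$ is second-order regular.

Fix $u$, and put $a=\lambda(x)$, $b=\lambda'(x;u)$ and $g(w)=\lambda''(x;u,w)$. These derivatives exist, as differences of derivatives of the partial sums. Since $f$ is locally Lipschitz,
$$(f\circ\lambda)'(x;u)=f'(a;b),\qquad(f\circ\lambda)''(x;u,w)=f''(a;b,g(w)).$$

Let $t_j\downarrow0$ and $t_jw_j\to0$, and write
$$\lambda(x+t_ju+t_j^2w_j)=a+t_jb+t_j^2z_j.$$
By (1), $t_jz_j\to0$. By regularity of the partial sums, there are nonnegative $\varepsilon_j\to0$ such that each initial partial sum of $z_j$ exceeds that of $g(w_j)$ by at most $\varepsilon_j$. The full sums agree, because $\sum_i\lambda_i$ is linear.

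Define $z_j'$ by subtracting $\varepsilon_j$ from the first coordinate of $z_j$ and adding $\varepsilon_j$ to the last. For fixed $j$ and small $s>0$, the vector $a+sb+s^2g(w_j)$ has nondecreasing coordinates. Comparison of the partial sums shows that it is majorized by $a+sb+s^2z_j'$. A convex symmetric function is monotone under majorization, so
$$f''(a;b,z_j')\ge f''(a;b,g(w_j)).$$
The function $f''(a;b,\cdot)$ is globally Lipschitz. Hence $f''(a;b,z_j)\ge f''(a;b,g(w_j))-o(1)$. Applying the regularity of $f$ to the sequence $z_j$ completes the proof. □

## 4 Second-order optimality conditions with no gap

Let $S$ and $\xi_0$ be as in (2). We use the following assumption.

**(H)** Near $\xi_0$ we have $S=\{\xi:\theta(\Phi(\xi))\le0\}$, where $\Phi$ is a $C^2$ map into $V$ and $\theta=-\lambda_1$ for a hyperbolic polynomial on $V$. More generally, $\theta$ may be a function $f\circ\lambda$ that satisfies the hypotheses of Theorem 3.3 at $\Phi(\xi_0)$. In addition, $\theta(\Phi(\xi_0))=0$, and
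$$\theta'\big(\Phi(\xi_0);\Phi'(\xi_0)\eta\big)<0\quad\text{for some }\eta.$$

For $\theta=-\lambda_1$, this says that $S$ is locally $\Phi^{-1}(\Lambda(p))$, that the constraint is active, and that Robinson's condition holds. The vector $\eta$ ranges over $X\times Y\times Z$, so the condition concerns the representation of the epigraph. The maps $F(x_0,\cdot)$ and $G$ need not be cone-convex.

**Proposition 4.1** *Under (H), the set $S$ is second-order regular at $\xi_0$, and $T^2(S,\xi_0,d)$ is nonempty and convex for every $d\in T(S,\xi_0)$.*

*Proof* Put $h=\theta\circ\Phi$, and evaluate the derivatives of $\Phi$ at $\xi_0$. If $t\downarrow0$ and $tw\to0$, then
$$\Phi(\xi_0+td+t^2w)=\Phi(\xi_0)+t\Phi'd+t^2\big(\Phi'w+\tfrac12\Phi''(d,d)\big)+o(t^2).$$
By Theorems 3.2 and 3.3, $h$ is second-order regular at $\xi_0$, with
$$h''(\xi_0;d,w)=\theta''\big(\Phi(\xi_0);\Phi'd,\Phi'w+\tfrac12\Phi''(d,d)\big).$$
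This expression is convex in $w$, being a limit of convex functions.

The directional derivative of a finite convex function is jointly upper semicontinuous. So there is $c_0>0$ such that
$$h(\xi+s\eta)\le h(\xi)-c_0s\tag{13}$$
for $\xi$ near $\xi_0$ and small $s\ge0$. It follows that $T(S,\xi_0)=\{d:h'(\xi_0;d)\le0\}$, and that
$$h''(\xi_0;d,w+s\eta)\le h''(\xi_0;d,w)-c_0s,\qquad s\ge0.\tag{14}$$

If $h'(\xi_0;d)<0$, both second-order sets are the whole space. If $h'(\xi_0;d)=0$, then by (13) both equal $\{w:h''(\xi_0;d,w)\le0\}$. This set is convex, and it is nonempty by (14).

In the latter case, let $\xi_0+t_jd+t_j^2w_j\in S$ with $t_j\downarrow0$ and $t_jw_j\to0$. Regularity of $h$ gives $h''(\xi_0;d,w_j)\le\varepsilon_j$ for some nonnegative $\varepsilon_j\to0$. By (14), $w_j+(\varepsilon_j/c_0)\eta\in T^2(S,\xi_0,d)$. □

Call $u\in X$ *critical* if $(u,0,0)\in T(S,\xi_0)$. For critical $u$, let
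$$A(u)=\big\{(y,z):(x,y,z)\in T^2\big(S,\xi_0,(u,0,0)\big)\text{ for some }x\in X\big\}$$
be the range of the second-order epiderivative, and put
$$I(u;\phi,\psi)=\inf_{(y,z)\in A(u)}\{\phi(y)+\psi(z)\}.$$

**Theorem 4.1** *Let (H) hold.*

(i) *If $x_0$ is a local weakly efficient solution, then for every critical $u$ there is a nonzero $(\phi,\psi)\in C^*\times D^*$ with $I(u;\phi,\psi)\ge0$.*

(ii) *The point $x_0$ is strict of order two if and only if for every critical $u\ne0$ there is $(\phi,\psi)\in C^*\times D^*$ with $I(u;\phi,\psi)>0$.*

*Proof* Put $P=C\times D$, and let $u$ be critical. By Proposition 4.1, $A(u)$ is nonempty and convex. Also $A(u)+P\subset A(u)$. Hence
$$\alpha(u):=\inf\{s:s\kappa\in A(u)\}<+\infty.$$
If $\alpha(u)$ is finite, then $A(u)$ does not meet $\alpha(u)\kappa-\operatorname{int}P$. Separation then gives $(\phi,\psi)\in P^*$ with
$$(\phi,\psi)(\kappa)=1,\qquad I(u;\phi,\psi)=\alpha(u).\tag{15}$$

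Let $s\kappa\in A(u)$. There are $t_j\downarrow0$, $x_j=x_0+t_ju+O(t_j^2)$ and $\zeta_j\to s\kappa$ such that $(x_j,t_j^2\zeta_j)\in S$.

If $s<0$, then $\zeta_j\in-\operatorname{int}P$ for large $j$. So $x_j$ is feasible and $F(x_0,x_j)$ meets $-\operatorname{int}C$. At a local weakly efficient solution we therefore have $\alpha(u)\ge0$, and (15) proves (i).

Suppose that $x_0$ is strict of order two with constant $\beta$, and that $u\ne0$. If $s<\beta\|u\|^2$, then for large $j$ we have $x_j\ne x_0$ and
$$\beta\|x_j-x_0\|^2\kappa-t_j^2\zeta_j\in P.$$
This gives $(x_j,\beta\|x_j-x_0\|^2\kappa)\in S$, which is impossible. Thus $\alpha(u)\ge\beta\|u\|^2$, and (15) proves necessity in (ii).

Conversely, suppose that $x_0$ is not strict of order two. Then there are $x_j\to x_0$ and $\beta_j\downarrow0$ such that
$$t_j:=\|x_j-x_0\|>0,\qquad(x_j,\beta_jt_j^2\kappa)\in S.$$
Along a subsequence, $u_j=(x_j-x_0)/t_j$ converges to a critical unit vector $u$. Put
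$$w_j=\big((u_j-u)/t_j,\ \beta_j\kappa\big).$$
Then $t_jw_j\to0$ and $\xi_0+t_j(u,0,0)+t_j^2w_j\in S$. By Proposition 4.1, the distance from $w_j$ to $T^2(S,\xi_0,(u,0,0))$ tends to zero. Projecting onto $Y\times Z$ gives $0\in\operatorname{cl}A(u)$. Hence $I(u;\phi,\psi)\le0$ for every $(\phi,\psi)$. This proves sufficiency. □

**Remark 4.1** Put $d=(u,0,0)$. Inequality (14) holds, with some $c_0>0$, for every $\eta$ such that $h'(\xi_0;\eta)<0$. Reparametrizing $t$ shows that $T^2(S,\xi_0,d)$ is invariant under $\mathbb Rd$. Since this set is closed, it is stable under addition of
$$\operatorname{cl}\big(T(S,\xi_0)+\mathbb Rd\big)=T(T(S,\xi_0),d).$$
So each multiplier in Theorem 4.1 is nonnegative on the range of the composed contingent epiderivative at $\xi_0$. This is the multiplier inequality of [3, Theorem 4.5], taken at the point $\xi_0$ of the epigraph. The sign of $I(u;\phi,\psi)$ is the additional second-order information.

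**Corollary 4.1** *Let $C$ and $D$ be hyperbolicity cones. Let $F(x_0,x)=\{f(x)\}$ and $G(x)=\{g(x)\}$, where $H=(f,g)$ is of class $C^2$. Then both assertions of Theorem 4.1 hold without further assumptions.*

*A direction $u$ is critical exactly when $-H'(x_0)u\in T(C\times D,-H(x_0))$. For such $u$ and for $\mu=(\phi,\psi)$ with $\mu\circ H'(x_0)=0$,*
$$I(u;\mu)=\tfrac12\mu\big(H''(x_0)(u,u)\big)+\inf\big\{\mu(w):w\in T^2\big(C\times D,-H(x_0),-H'(x_0)u\big)\big\}.$$
*For all other $\mu$, $I(u;\mu)=-\infty$.*

*Proof* The set $C\times D$ is the hyperbolicity cone of the product of the two polynomials. Let $e$ be its hyperbolicity direction. Since $f(x_0)=0$, assumption (H) holds with $\Phi(x,\zeta)=\zeta-H(x)$ and $\eta=(0,e)$. Taylor's formula gives the description of the critical directions. It also shows that $(x,\zeta)\in T^2(S,\xi_0,(u,0,0))$ exactly when
$$\zeta-H'(x_0)x-\tfrac12H''(x_0)(u,u)\in T^2\big(C\times D,-H(x_0),-H'(x_0)u\big).$$
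Taking the infimum of $\mu(\zeta)$ completes the proof. □

The last second-order set is either the whole space or the slice $\{w:(1,w)\in\Lambda(q)\}$ of Corollary 3.1. Thus the curvature term is the value of an explicit hyperbolic program. For $C=\mathbb R_+$, Corollary 4.1 gives no-gap conditions for nonlinear hyperbolic programming.

The following example shows that (H) cannot be replaced by convexity and semialgebraicity.

**Example 4.1** Let $X=\mathbb R^2$, $C=D=\mathbb R_+$, $G\equiv\{-1\}$, $x_0=0$ and $F(x,x')=\{f(x')-f(x)\}$, where
$$f(a,b)=\big(\max\{|a|^{3/2}-b,0\}\big)^{4/3}+b^2.$$
The set $S$ is convex and semialgebraic, and every direction $u=(a,b)$ is critical. With the convention $\inf\emptyset=+\infty$, we have $I(u;1,0)\ge b^2$ if $b\ne0$, and $I(u;1,0)=a^2$ if $b=0$. So the multiplier condition in Theorem 4.1(ii) holds. However, $f(a,|a|^{3/2})=|a|^3$, and $x_0$ is not strict of order two.

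## 5 Conclusions

Every hyperbolicity cone is second-order regular, whether or not it is spectrahedral. At a boundary point and in a boundary tangent direction, its composed contingent cone and its second-order tangent set are parallel slices of one hyperbolicity cone, computed directly from the defining polynomial. For finite-dimensional set-valued vector equilibrium problems satisfying (H), this yields a necessary multiplier condition for local weak efficiency whose strict form characterizes strictness of order two.

## References

1. Aubin, JP, Frankowska, H: Set-Valued Analysis. Birkhäuser, Boston (1990)
2. Li, SJ, Zhu, SK, Teo, KL: New generalized second-order contingent epiderivatives and set-valued optimization problems. J. Optim. Theory Appl. **152**, 587-604 (2012)
3. Wang, Q, Lin, Z, Zeng, J, Peng, Z, Li, X: Second-order composed contingent epiderivatives and set-valued vector equilibrium problems. J. Inequal. Appl. (2014)
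4. Gfrerer, H: Linearized M-stationarity conditions for general optimization problems. arXiv:1807.08480 (2018)
5. Kawasaki, H: An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems. Math. Program. **41**, 73-96 (1988)
6. Cominetti, R: Metric regularity, tangent sets, and second-order optimality conditions. Appl. Math. Optim. **21**, 265-287 (1990)
7. Penot, JP: Second-order conditions for optimization problems with constraints. SIAM J. Control Optim. **37**, 303-318 (1998)
8. Ioffe, AD: Variational analysis of a composite function: a formula for the lower second order epi-derivative. J. Math. Anal. Appl. **160**, 379-405 (1991)
9. Bonnans, JF, Cominetti, R, Shapiro, A: Second order optimality conditions based on parabolic second order tangent sets. SIAM J. Optim. **9**, 466-492 (1999)
10. Bonnans, JF, Shapiro, A: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
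11. Mohammadi, A, Mordukhovich, BS, Sarabi, ME: Parabolic regularity in geometric variational analysis. Trans. Am. Math. Soc. **374**, 1711-1763 (2021)
12. Gfrerer, H, Ye, JJ, Zhou, J: Second-order optimality conditions for nonconvex set-constrained optimization problems. Math. Oper. Res. **47**, 2344-2365 (2022)
13. Gårding, L: An inequality for hyperbolic polynomials. J. Math. Mech. **8**, 957-965 (1959)
14. Güler, O: Hyperbolic polynomials and interior point methods for convex programming. Math. Oper. Res. **22**, 350-377 (1997)
15. Bauschke, HH, Güler, O, Lewis, AS, Sendov, HS: Hyperbolic polynomials and convex analysis. Can. J. Math. **53**, 470-488 (2001)
16. Lourenço, BF, Roshchina, V, Saunderson, J: Hyperbolicity cones are amenable. Math. Program. **204**, 753-764 (2024)
17. Helton, JW, Vinnikov, V: Linear matrix inequality representation of sets. Commun. Pure Appl. Math. **60**, 654-674 (2007)
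18. Lewis, AS, Parrilo, PA, Ramana, MV: The Lax conjecture is true. Proc. Am. Math. Soc. **133**, 2495-2499 (2005)
19. OpenAI: A nonspectrahedral hyperbolicity cone. Preprint, github.com/openai/math (2026)
20. Harvey, FR, Lawson, HB: Gårding's theory of hyperbolic polynomials. Commun. Pure Appl. Math. **66**, 1102-1128 (2013)
21. Rellich, F: Störungstheorie der Spektralzerlegung, I. Math. Ann. **113**, 600-619 (1937)
22. Gfrerer, H: Second-order optimality conditions for scalar and vector optimization problems in Banach spaces. SIAM J. Control Optim. **45**, 972-997 (2006)
23. Atiyah, MF, Bott, R, Gårding, L: Lacunas for hyperbolic differential operators with constant coefficients, I. Acta Math. **124**, 109-189 (1970)
24. Bronshtein, MD: Smoothness of roots of polynomials depending on parameters. Sib. Math. J. **20**, 347-352 (1979)
25. Roytwarf, N, Yomdin, Y: Bernstein classes. Ann. Inst. Fourier **47**, 825-858 (1997)
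26. Mohammadi, A, Sarabi, E: Parabolic regularity of spectral functions. Math. Oper. Res. (2025)
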